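Claude

*Autonomous unpublished manuscript*

Research Article

# Nearly Tight Oracle Bounds for Maximum-Norm Stopping Criteria in Monotone Problems with Linearly Coupling Constraints

We consider separable monotone Lipschitz variational inequalities with linearly coupling constraints. The asymmetric proximal decomposition method (AsPDM) of Fu, Wang, Wang, and Zhai is analyzed in the Euclidean norm but stopped by a test in the maximum norm. We determine, up to a logarithmic factor, how early such a test can be passed. Let $L$ be a known Lipschitz constant and $R$ a known bound on the initial distance to a solution, both Euclidean, and let $\rho=LR/\varepsilon\ge2$. We construct a deterministic decomposition method that finds a residual of maximum norm at most $\varepsilon$ with $O(\rho^{2/3}\ln^{4/3}\rho)$ operator evaluations and projections, in every dimension. The arithmetic of the coordinator is not counted. When the constraint matrix is accessed only through products, we prove that $\Omega(\rho^{2/3})$ evaluations are necessary, even for randomized methods and a zero objective. In comparison, AsPDM can need order $\varepsilon^{-2}$ iterations, and methods confined to the span of the observed values need $\Omega(\rho)$ evaluations.

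## 1. Introduction

Our starting point is the separable convex program

$$
\min\Big\{\sum_{i=1}^N\theta_i(x_i)\ \Big|\ \sum_{i=1}^N A_ix_i\ge b\ \ \Big(\text{or }\sum_{i=1}^N A_ix_i=b\Big),\ \ x_i\in\mathcal X_i\Big\},\tag{1.1}
$$

where $\mathcal X_i\subset\mathbb R^{n_i}$ is closed and convex and $A_i\in\mathbb R^{m\times n_i}$. Replacing each $\nabla\theta_i$ by a monotone mapping $f_i$ gives a separable variational inequality (VI). After a multiplier $\lambda$ is attached to the coupling constraint, both problems become a monotone VI in $w=(x,\lambda)$, with an operator $Q$ and a feasible set $\mathcal W$ recalled in Section 2.1.

Building on the contraction method of He et al. [2], Fu et al. [1] proposed the *asymmetric proximal decomposition method* (AsPDM). In each iteration, $N$ local administrators work in parallel on a prediction $\tilde w$ from the current point $w$, and a central authority corrects it. Theorem 3.5 of [1] uses the decrease of the Euclidean distance to a solution to show that the criterion

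$$
\|w-\tilde w\|_\infty<\varepsilon\tag{1.2}
$$

is met after finitely many iterations. The experiments in [1] also use a maximum norm, namely that of

$$
e(w)=w-P_{\mathcal W}[w-Q(w)].\tag{1.3}
$$

Such criteria are natural in decomposition, since they impose one tolerance on every variable and every resource. We ask how far this termination theorem can be improved when the assumptions stay Euclidean and the test stays in the maximum norm.

Let $L$ be the Lipschitz constant of $Q$, let $R$ bound the initial distance to a solution, and put $\rho=LR/\varepsilon$. For fixed parameters, the analysis in [1] gives $O((R/\varepsilon)^2)$ iterations. Work on anchoring [3–5] has since produced methods that reach Euclidean residual $\varepsilon$ with $O(\rho)$ evaluations. This order is optimal for the Euclidean norm [4, 6]; see also [7]. To our knowledge, it is also the best dimension-free bound previously available for the maximum norm with nonlinear operators. Cutting-plane methods [8], including those for decomposable problems [9], depend logarithmically on $\varepsilon$ but at least linearly on the dimension.

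Guzmán [10] raised the question of whether a mismatch of norms can be exploited in smooth minimization. The closest results to ours concern bilinear games between a Euclidean ball and a simplex. Karmarkar et al. [11] solve these with about $\varepsilon^{-2/3}$ matrix-vector products, by a method that relies on linearity. Kornowski and Shamir [12] prove a lower bound with the same exponent for deterministic algorithms. They bound only the row norms of the matrix, so their result does not apply to the smaller class with bounded spectral norm.

We show that $2/3$ is the optimal exponent for all monotone Lipschitz operators.

| Methods | Worst-case evaluations for a maximum-norm test | Result |
|---|---|---|
| AsPDM with fixed parameters | $\Omega((R/\varepsilon)^2)$ | Example 4.1 |
| Span methods, including anchored ones | $\Omega(\rho)$ | Proposition 4.2 |
| All methods, including randomized ones | $\Omega(\rho^{2/3})$ | Theorem 4.4 |
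| The method of this paper | $O(\rho^{2/3}\ln^{4/3}\rho)$ | Theorem 3.6 |

The upper bound controls a residual in the sense of Definition 2.1 on any closed convex set, and it controls (1.3) when the $\mathcal X_i$ are boxes. Corollary 3.7 gives the same exponent for (1.2) with the exact prediction of [1], again on any closed convex sets. All bounds count oracle calls, not arithmetic operations.

The method adds to $Q$ a small multiple of the coordinatewise clipping map, which is the gradient of a Huber function. This perturbs each coordinate of $Q$ by at most $\varepsilon/2$. It supplies strong monotonicity except in the saturated coordinates, and only a few coordinates are saturated at the perturbed solution. We do not know these coordinates in advance. The authority locates the perturbed solution by keeping a log-concave density of Laplace type, and each iteration has two phases.

*Phase I.* The administrators make a prediction from the mean of the density.

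*Phase II.* The authority uses the resulting descent direction to reweight the density.

Several ingredients are borrowed. The prediction is that of Tseng [13]. Cutting at the mean of a log-concave density is a form of the center-of-gravity method, used for margin problems in [14]. The comparison with a shifted density is the PAC-Bayesian margin argument [15], and the weights at the end of a stage are accuracy certificates [8]. The randomized lower bound uses the Wishart conditioning argument of Braverman et al. [16] to make two ranks indistinguishable; rank testing by matrix-vector products was studied in [17]. For deterministic methods, its order can also be deduced from Nemirovsky's bound [6] in dimension proportional to the number of queries.

## 2. The Clipped Centroid Decomposition Method

### 2.1. Structured VI

Write $A=(A_1,\dots,A_N)$ and $f(x)=(f_1(x_1),\dots,f_N(x_N))$. Let $\Lambda=\mathbb R^m_+$ for inequality constraints and $\Lambda=\mathbb R^m$ for equality constraints. Set

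$$
Q(w)=\begin{pmatrix}f(x)-A^T\lambda\\ Ax-b\end{pmatrix},\qquad \mathcal W=\mathcal X_1\times\dots\times\mathcal X_N\times\Lambda\subset\mathbb R^n .\tag{2.1}
$$

Let $\mathcal N(w)$ be the normal cone of $\mathcal W$ at $w$, and let $M=Q+\mathcal N$. Then $w^*$ solves $\mathrm{VI}(\mathcal W,Q)$ exactly when $0\in M(w^*)$. Unmarked norms are Euclidean. The index $i$ refers to blocks and the index $j$ to coordinates.

*Definition 2.1.* A *residual* at $w\in\mathcal W$ is a vector $v\in M(w)$.

If $v$ is a residual at $w$, then $w=P_{\mathcal W}[w-Q(w)+v]$. If every $\mathcal X_i$ is a box, that is, a product of closed and possibly unbounded intervals, the projection acts coordinatewise. In that case

$$
|e_j(w)|\le|v_j|,\qquad j=1,\dots,n.\tag{2.2}
$$

**Assumption A.** The operator $Q$ is monotone and $L$-Lipschitz on $\mathbb R^n$, the set $\mathcal W$ is closed and convex, and some solution satisfies $\|w^*-w^0\|\le R$. The point $w^0$ and the numbers $L,R>0$ are given.

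A method may evaluate $Q$ and project onto $\mathcal W$ at points of its choice, and we count these operations. Our method uses only Assumption A, not the special form (2.1). After a translation we take $w^0=0$.

### 2.2. Preliminaries

For probability densities $\nu$ and $\pi$, write $\mathrm{KL}(\nu\|\pi)=\mathbb E_\nu\ln(\nu/\pi)$. We need two known facts.

**Lemma 2.2.** *Under a log-concave probability density on $\mathbb R^n$, every closed half-space containing the mean has probability at least $1/e$, and hence more than $1/3$.*

*Proof.* See [18, Lemma 5.12]. □

**Lemma 2.3.** *Let $\nu,\pi$ be positive probability densities, and let $\Psi\ge0$ be measurable. Then*

$$
\ln\mathbb E_\pi e^{-\Psi}\ge-\mathbb E_\nu\Psi-\mathrm{KL}(\nu\|\pi).\tag{2.3}
$$

*Proof.* Apply Jensen's inequality to $\mathbb E_\nu[e^{-\Psi}\pi/\nu]$. □

The Laplace density with center $u$ and scale $\sigma$ is $(2\sigma)^{-1}e^{-|z-u|/\sigma}$. If $\xi$ has center $0$ and scale $\sigma$, direct integration gives

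$$
\mathbb E\xi^2=2\sigma^2,\qquad \mathbb E|a+\xi|=|a|+\sigma e^{-|a|/\sigma}.\tag{2.4}
$$

### 2.3. Presentation of the Method

Choose $\kappa\ge3$ and put

$$
s=\frac{\kappa}{\ln\kappa}\in[1,\kappa],\qquad \delta=\frac L\kappa,\qquad \tau=\frac R{\sqrt s}.\tag{2.5}
$$

Define the cube, the clipping map, and the perturbed operator by

$$
\mathcal C=[-\tau,\tau]^n,\qquad c(w)=P_{\mathcal C}(w),\qquad Q_\delta=Q+\delta c.\tag{2.6}
$$

The operator $Q_\delta$ is $2L$-Lipschitz.

The method runs in stages $k=0,1,\dots$. Each stage receives a center $y\in\mathcal C$, with $y=0$ in stage $0$. Suppressing the stage index, set

$$
\begin{gathered}
r=2^{-k}R,\qquad \sigma=\frac r{12\sqrt\kappa},\qquad S=\{j:|y_j|>\tau/2\},\\
E=96\kappa+16s\big(2+\ln(12\kappa2^k)\big),\qquad T=\lfloor10E\rfloor+1 .
\end{gathered}\tag{2.7}
$$

Let $\sigma_j=s\tau$ for $j\in S$ and $\sigma_j=\sigma$ otherwise. Let $\pi_1$ be the product of the Laplace densities with centers $y_j$ and scales $\sigma_j$. For $t=1,\dots,T$, perform the following two phases.

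*Phase I.* Let $w^t$ be the mean of $\pi_t$. Compute

$$
\begin{aligned}
\tilde w^t&=P_{\mathcal W}\Big[w^t-\frac1{2L}Q_\delta(w^t)\Big],\\
d^t&=2L(w^t-\tilde w^t)-\big(Q_\delta(w^t)-Q_\delta(\tilde w^t)\big),\\
v^t&=d^t-\delta c(\tilde w^t).
\end{aligned}\tag{2.8}
$$

Stop and return $(\tilde w^t,v^t)$ if

$$
\|v^t\|_\infty\le2\delta\tau\quad\text{and}\quad\|v^t\|\le3\delta R .\tag{2.9}
$$

*Phase II.* Otherwise $d^t\neq0$, as Lemma 3.2 will show. With $a_+=\max\{a,0\}$, set

$$
\ell_t(u)=\frac{(w^t-u)^Td^t}{\|d^t\|},\qquad \pi_{t+1}(u)\propto\pi_t(u)\exp\Big(-\Big(1-\frac{\ell_t(u)}\sigma\Big)_+\Big).\tag{2.10}
$$

*End of the stage.* Let $\nu_u$ be the product of the Laplace densities with centers $u_j$ and common scale $\sigma$. By (2.4),

$$
J(u):=\mathrm{KL}(\nu_u\|\pi_1)=\sum_{j=1}^n\Big(\ln\frac{\sigma_j}\sigma-1+\frac{|u_j-y_j|+\sigma e^{-|u_j-y_j|/\sigma}}{\sigma_j}\Big).\tag{2.11}
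$$

This function is convex and coercive. Thus $\mathcal K=\{u:J(u)\le E\}$ is convex and compact, and Lemma 3.3 will show that it is nonempty. The authority chooses weights $\alpha_t\ge0$ with sum $1$ that minimize $\max_{u\in\mathcal K}\sum_t\alpha_t\ell_t(u)$. The next center is

$$
y^+=\frac1\Gamma\sum_{t=1}^T\frac{\alpha_t}{\|d^t\|}\,c(\tilde w^t)\in\mathcal C,\qquad \Gamma=\sum_{t=1}^T\frac{\alpha_t}{\|d^t\|}.\tag{2.12}
$$

*Remark 2.4.* Clipping acts coordinatewise, so Phase I preserves separability. Administrator $i$ evaluates $f_i$ twice, projects once onto $\mathcal X_i$, and multiplies twice by each of $A_i$ and $A_i^T$. This is comparable to the local work in the inexact AsPDM.

*Remark 2.5.* The authority does much more work than in [1]. The analysis needs only that every closed half-space containing $w^t$ have probability at least $1/3$, which leaves room to estimate the mean by sampling as in [19]. We do not analyze the arithmetic cost.

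## 3. Convergence of the Method

Assumption A holds throughout this section. We first identify the point that the directions $d^t$ locate. We then show that each stage reduces a measure of distance to this point by a factor of four.

### 3.1. The Descent Direction

**Lemma 3.1.** *The problem $\mathrm{VI}(\mathcal W,Q_\delta)$ has a solution $\hat w$ such that, with $\hat c=c(\hat w)$,*

$$
\|\hat c\|\le R,\qquad \hat w^T\hat c\le R^2,\qquad\|\hat w\|_\infty\le s\tau.\tag{3.1}
$$

*Proof.* The cube $\mathcal B=[-2s\tau,2s\tau]^n$ contains $w^*$, because $R\le s\tau$. The VI for the continuous operator $Q_\delta$ on the compact convex set $\mathcal W\cap\mathcal B$ has a solution $\hat w$. Since $(\hat w-w^*)^TQ(\hat w)\ge(\hat w-w^*)^TQ(w^*)\ge0$, we have

$$
0\ge(\hat w-w^*)^TQ_\delta(\hat w)\ge\delta(\hat w-w^*)^T\hat c .
$$

Hence $\|\hat c\|^2\le\hat w^T\hat c\le R\|\hat c\|$, which gives the first two bounds.

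All products $\hat w_j\hat c_j$ are nonnegative. If $|\hat w_j|>\tau$, then $\tau|\hat w_j|=\hat w_j\hat c_j\le R^2=s\tau^2$. This proves the third bound. In particular, $\hat w$ is interior to $\mathcal B$, so it solves the VI on all of $\mathcal W$. □

Fix such a point $\hat w$. For $y\in\mathcal C$, define

$$
\Phi(y)=(\hat w-y)^T(\hat c-y)=\|\hat c-y\|^2+\sum_{j=1}^n|\hat w_j-\hat c_j|\,|\hat c_j-y_j| .\tag{3.2}
$$

The second equality holds because $(\hat w_j-\hat c_j)(\hat c_j-y_j)\ge0$ for every $j$. The function $\Phi$ is a convex quadratic, and $\Phi(0)\le R^2$ by (3.1).

**Lemma 3.2.** *The vector $v^t$ is a residual at $\tilde w^t$, and*

$$
(w^t-\hat w)^Td^t\ge\frac{\|d^t\|^2}{4L}+\delta\,\Phi\big(c(\tilde w^t)\big).\tag{3.3}
$$

*If $d^t=0$, then (2.9) holds.*

*Proof.* Drop the index $t$ and write $\tilde c=c(\tilde w)$. The projection in (2.8) gives $2L(w-\tilde w)-Q_\delta(w)\in\mathcal N(\tilde w)$, so $v\in M(\tilde w)$.

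Lipschitz continuity gives $\|d-2L(w-\tilde w)\|\le2L\|w-\tilde w\|$. Squaring yields

$$
(w-\tilde w)^Td\ge\frac{\|d\|^2}{4L}.\tag{3.4}
$$

Since $-\delta\hat c\in M(\hat w)$ and $M$ is monotone,

$$
(\tilde w-\hat w)^Td\ge\delta(\tilde w-\hat w)^T(\tilde c-\hat c)=\delta\Phi(\tilde c)+\delta(\tilde w-\tilde c)^T(\tilde c-\hat c)\ge\delta\Phi(\tilde c).\tag{3.5}
$$

The last step uses $\tilde c=P_{\mathcal C}(\tilde w)$ and $\hat c\in\mathcal C$. Adding (3.4) and (3.5) proves (3.3).

If $d=0$, then (3.2) and (3.3) give $\tilde c=\hat c$. Thus $v=-\delta\hat c$, which satisfies (2.9). □

### 3.2. The Length of a Stage and the New Center

The next lemma links clipping to the Laplace density. Outside a small set of coordinates, a bound on $\Phi(y)$ splits $\hat w-y$ into a part that is small in $\ell_2$ and a part that is small in $\ell_1$. The divergence between shifted Laplace densities is small for both kinds of shift, regardless of the dimension.

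**Lemma 3.3.** *If the center of stage $k$ satisfies $\Phi(y)\le r^2$, then $\hat w\in\mathcal K$.*

*Proof.* By (3.1) and (3.2), $\|y\|\le R+r\le2R$. Hence $|S|\le16R^2/\tau^2=16s$.

For $j\in S$ we have $|\hat w_j-y_j|\le2s\tau$ and $1\le s\tau/\sigma=12\sqrt{s\kappa}\,2^k\le12\kappa2^k$. The corresponding term of $J(\hat w)$ is therefore at most $2+\ln(12\kappa2^k)$.

If $j\notin S$ and $\hat w_j\ne\hat c_j$, then $|\hat c_j|=\tau$, so $|\hat c_j-y_j|\ge\tau/2$. Thus (3.2) gives

$$
\|\hat c-y\|^2\le r^2,\qquad\sum_{j\notin S}|\hat w_j-\hat c_j|\le\frac{2r^2}\tau .\tag{3.6}
$$

For $j\notin S$, the term of $J(\hat w)$ equals $\phi(|\hat w_j-y_j|/\sigma)$, where $\phi(a)=a+e^{-a}-1$. On $[0,\infty)$ we have $0\le\phi'\le1$ and $\phi(a)\le a^2/2$. These terms consequently sum to at most

$$
\sum_{j\notin S}\Big(\frac{(\hat c_j-y_j)^2}{2\sigma^2}+\frac{|\hat w_j-\hat c_j|}\sigma\Big)\le\frac{r^2}{2\sigma^2}+\frac{2r^2}{\tau\sigma}\le72\kappa+24\sqrt{\kappa s}\le96\kappa .\tag{3.7}
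$$

Together the two estimates give $J(\hat w)\le E$. □

**Lemma 3.4.** *If a stage completes its $T$ iterations without stopping, then*

$$
\min_{1\le t\le T}\ell_t(u)<6\sigma\qquad\text{for every }u\in\mathcal K.\tag{3.8}
$$

*Proof.* Let $\psi_t=(1-\ell_t/\sigma)_+$ and $\Psi=\sum_t\psi_t$. Each $\psi_t$ is convex, so each $\pi_t$ is log-concave. The half-space $\{\ell_t\le0\}$ contains the mean of $\pi_t$, and $\psi_t\ge1$ on it. By Lemma 2.2,

$$
\mathbb E_{\pi_t}e^{-\psi_t}\le1-\tfrac13(1-e^{-1})\le e^{-1/5}.
$$

These expectations are the normalizing constants in (2.10). Multiplying them, we obtain

$$
\ln\mathbb E_{\pi_1}e^{-\Psi}\le-T/5 .\tag{3.9}
$$

Suppose that some $u\in\mathcal K$ has $\ell_t(u)\ge6\sigma$ for all $t$. Let $u+\xi$ have density $\nu_u$, and put $z_t=\xi^Td^t/(\sigma\|d^t\|)$. The coordinates of $\xi$ are independent and centered, so $\mathbb Ez_t^2=2$ by (2.4). Since $(z-5)_+\le z^2/20$ for all real $z$,

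$$
\mathbb E_{\nu_u}\psi_t\le\mathbb E(z_t-5)_+\le\tfrac1{10}.
$$

Lemma 2.3 now gives $\ln\mathbb E_{\pi_1}e^{-\Psi}\ge-T/10-E$. Combined with (3.9), this implies $T\le10E$, contrary to (2.7). □

**Lemma 3.5.** *If $\Phi(y)\le r^2$ and the stage is completed without stopping, then $\Phi(y^+)\le r^2/4$.*

*Proof.* The functions $\ell_t$ are affine, and $\mathcal K$ is nonempty, compact, and convex. By the minimax theorem and Lemma 3.4, the chosen weights satisfy $\sum_t\alpha_t\ell_t\le6\sigma$ on $\mathcal K$. By Lemma 3.3, this applies at $\hat w$. Dividing (3.3) by $\|d^t\|$ gives

$$
\ell_t(\hat w)\ge\frac{\|d^t\|}{4L}+\frac{\delta\,\Phi(c(\tilde w^t))}{\|d^t\|}.\tag{3.10}
$$

The Cauchy–Schwarz inequality gives $\sum_t\alpha_t\|d^t\|\ge1/\Gamma$. Averaging (3.10) and using the convexity of $\Phi$, we find

$$
6\sigma\ge\frac1{4L\Gamma}+\delta\Gamma\,\Phi(y^+)\ge\sqrt{\frac{\delta\,\Phi(y^+)}L}=\sqrt{\frac{\Phi(y^+)}\kappa}.\tag{3.11}
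$$

Therefore $\Phi(y^+)\le36\kappa\sigma^2=r^2/4$. □

We can now prove the upper bound.

**Theorem 3.6.** *Under Assumption A, the method stops after $O(\kappa\ln\kappa)$ iterations. It returns $\tilde w\in\mathcal W$ and a residual $v$ at $\tilde w$ with*

$$
\|v\|_\infty\le\frac{2LR\sqrt{\ln\kappa}}{\kappa^{3/2}},\qquad\|v\|\le\frac{3LR}\kappa .\tag{3.12}
$$

*In particular, if $\rho=LR/\varepsilon\ge2$, a residual with $\|v\|_\infty\le\varepsilon$ is found with*

$$
O\big(\rho^{2/3}\ln^{4/3}\rho\big)\tag{3.13}
$$

*evaluations of $Q$ and projections onto $\mathcal W$. The implied constants are absolute. If every $\mathcal X_i$ is a box, then also $\|e(\tilde w)\|_\infty\le\varepsilon$.*

*Proof.* Since $\Phi(0)\le R^2$, Lemma 3.5 shows inductively that $\Phi(y)\le r^2$ in every stage that is reached.

Suppose that stage $k=\lceil\log_2(2\kappa)\rceil$ is completed without stopping. In this stage $r\le R/(2\kappa)$. By Lemmas 3.3 and 3.4, some $t$ has $\ell_t(\hat w)<6\sigma$. From (3.10), using the arithmetic-geometric mean inequality for the second estimate, we get

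$$
\|d^t\|\le24L\sigma=\frac{2Lr}{\sqrt\kappa}\le\frac{LR}{\kappa^{3/2}}\le\delta\tau,\qquad\Phi(c(\tilde w^t))\le36\kappa\sigma^2\le R^2 .
$$

Thus $\|c(\tilde w^t)\|\le\|\hat c\|+R\le2R$. It follows that $\|v^t\|_\infty\le2\delta\tau$ and $\|v^t\|\le\delta\tau+2\delta R\le3\delta R$. The method would have stopped at this iteration, a contradiction.

Hence there are $O(\ln\kappa)$ stages. Each has $2^k\le4\kappa$, and so $T=O(\kappa+s\ln\kappa)=O(\kappa)$. The bounds (3.12) restate (2.9).

For (3.13), take the least integer $\kappa\ge3$ with $\kappa^{3/2}\ge2\rho\sqrt{\ln\kappa}$. It is $O(\rho^{2/3}\ln^{1/3}\rho)$. The last assertion follows from (2.2). □

The inequality $\|v\|_p\le\|v\|^{2/p}\|v\|_\infty^{1-2/p}$ shows that the same output satisfies

$$
\|v\|_p\le3LR\sqrt{\ln\kappa}\;\kappa^{-3/2+1/p}\qquad\text{for all }p\in[2,\infty].\tag{3.14}
$$

Next we treat criterion (1.2). Fix $\beta_1,\dots,\beta_N,\mu>0$. The exact prediction of AsPDM [1, (2.11)–(2.12)] maps $w$ to the unique $\tilde w$ with

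$$
G(w-\tilde w)\in M(\tilde w),\qquad G=\begin{pmatrix}\operatorname{diag}(\beta_1I,\dots,\beta_NI)&A^T\\0&\mu I\end{pmatrix}.\tag{3.15}
$$

For the safe choice $\mu=\sum_i\|A_iA_i^T\|/(2\beta_i)+\eta$ with $\eta>0$, Lemma 2.9 of [1] gives $w^TGw\ge g\|w\|^2$ with $g=\min\{\beta_1/2,\dots,\beta_N/2,\eta\}$.

**Corollary 3.7.** *Let Assumption A hold for (2.1). Suppose that numbers $g>0$ and $\chi$ are given with $w^TGw\ge g\|w\|^2$ for all $w$ and $\|G\|\le\chi g$. If $\rho'=\chi^2R/\varepsilon\ge2$, a point satisfying (1.2) for the exact prediction can be found with $O(\rho'^{\,2/3}\ln^{4/3}\rho')$ exact predictions and products with $A$ and $A^T$.*

*Proof.* Let $B(w)=G(w-\tilde w)$. For two points $w,w'$, put $h=(w-\tilde w)-(w'-\tilde w')$. Monotonicity of $M$ gives

$$
(w-w')^T\big(B(w)-B(w')\big)\ge h^TGh\ge g\|h\|^2\ge\frac{\|B(w)-B(w')\|^2}{\chi^2g}.
$$

Thus $B$ is monotone and $\chi^2g$-Lipschitz. Moreover, $B(w^*)=0$. On $\mathbb R^{2n}$, define

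$$
F(z)=UB(U^Tz),\qquad U=\begin{pmatrix}I\\ gG^{-1}\end{pmatrix}.
$$

Since $\|G^{-1}\|\le1/g$, we have $\|U\|^2\le2$. The operator $F$ is therefore monotone and $2\chi^2g$-Lipschitz. It vanishes at $(w^*,0)$, a point of norm at most $R$.

At $w=U^Tz$ we have $F(z)=\big(G(w-\tilde w),\,g(w-\tilde w)\big)$. As $G$ is block triangular, one evaluation of $F$ costs one prediction and $O(1)$ further products. Apply Theorem 3.6 to $F$ on $\mathbb R^{2n}$ with tolerance $g\varepsilon/2$. □

## 4. Worst-Case Examples

All examples in this section have $\theta_i=0$, $\mathcal X_i=\mathbb R^{n_i}$, and equality constraints. An evaluation of $Q$ then amounts to one *query* $(x,\lambda)\mapsto(Ax,A^T\lambda)$, and the Lipschitz constant is $\|A\|$. The only residual at $w$ is $e(w)=Q(w)$, which contains $Ax-b$.

The exact and inexact predictions of [1] coincide on these problems. Each takes two queries and satisfies

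$$
A\tilde x-b=\mu(\lambda-\tilde\lambda).\tag{4.1}
$$

A lower bound on the constraint violation thus applies to both (1.2) and (1.3). We begin with two elementary examples that locate the existing methods.

*Example 4.1.* Take $N=n_1=m=1$, $A=a\in(0,1]$, $b=0$, and $\|w^0\|=R$. Run AsPDM with fixed $\beta_1,\eta$, the safe $\mu$, and a relaxation factor $\gamma\in(0,2)$. Regard $Q$ as a matrix and put $u=w-\tilde w$. Then $Gu=Q\tilde w$, so both updates in [1] equal

$$
w^+=w-\gamma\frac{u^TGu}{\|Gu\|^2}Gu .
$$

We have $(G+Q)u=Qw$ and $\|Qw\|=a\|w\|$. The matrix $G+Q=\left(\begin{smallmatrix}\beta_1&0\\a&\mu\end{smallmatrix}\right)$ and its inverse are bounded uniformly in $a$. Hence

$$
c_1a\|w\|\le\|u\|_\infty\le\|u\|\le c_2a\|w\|,
$$

with $c_1,c_2>0$ depending only on $\beta_1,\eta$. Since $\tilde w^TGu=0$,

$$
\|w^+\|^2=\|w\|^2-\gamma(2-\gamma)\frac{(u^TGu)^2}{\|Gu\|^2}\ge(1-c_2^2a^2)\|w\|^2 .
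$$

For small $\varepsilon/R$, choose $a=2\varepsilon/(c_1R)$. Criterion (1.2) fails as long as $\|w\|\ge R/2$, which lasts for $\Omega((R/\varepsilon)^2)$ iterations.

From now on $w^0=0$. Call a method a *span method* if every query point and the output obey the following rule. The multiplier lies in the span of $b$ and the earlier vectors $Ax$, and each block $x_i$ lies in the span of the earlier vectors $A_i^T\lambda$. The coefficients are arbitrary. This class contains AsPDM with any choice of $\beta_i$, $\mu$, and step lengths, as well as inertial and anchored variants.

**Proposition 4.2.** *For all $L,R>0$ and $k\ge1$, there is an instance with $\|A\|\le L$ and a solution of norm $R$ on which the output of every span method with $k$ queries satisfies*

$$
\|Ax-b\|_\infty\ge\frac{LR}{2(k+1)}.\tag{4.2}
$$

*Proof.* We rotate the usual chain example; compare [6, 7]. Let $m=k+1$, and define the $m\times m$ matrix $H$ by $(Hx)_1=x_1$ and $(Hx)_j=x_j-x_{j-1}$ for $j\ge2$. Let $V$ be orthogonal with first row $\mathbf 1^T/\sqrt m$. Put $A=VH$ and $b=V\mathbf e_1$. Then $\|A\|\le2$, and $x^*=\mathbf 1$ has norm $\sqrt m$.

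Let $\mathcal V_j=\operatorname{span}\{\mathbf e_1,\dots,\mathbf e_j\}$, with $\mathcal V_0=\{0\}$. We have $H\mathcal V_{j-1}\subset\mathcal V_j$ and $H^T\mathcal V_j\subset\mathcal V_j$. By induction, the $j$th query has $x\in\mathcal V_{j-1}$ and $\lambda\in V\mathcal V_j$, for any partition of the coordinates into blocks. The output therefore has last coordinate $x_m=0$, and

$$
(Ax-b)_1=\frac{\mathbf 1^T(Hx-\mathbf e_1)}{\sqrt m}=\frac{x_m-1}{\sqrt m}=-\frac1{\sqrt m}.
$$

Multiplying $A$ by $L/2$ and $b$ by $LR/(2\sqrt m)$ gives (4.2). □

Thus no span method can attain the bound of Theorem 3.6. To bound all methods, we hide whether the constraints are consistent. The conditioning step in the next lemma is that of [16].

**Lemma 4.3.** *Let $W=XX^T$, where $X$ has independent standard normal entries, $h$ columns, and at least $m$ rows. A deterministic rule adaptively chooses $q\le m-3$ vectors and observes their products with $W$. The laws of the observations for $h=m$ and $h=m-1$ have total variation distance at most*

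$$
\frac12\sqrt{\frac q{m-q-2}}.\tag{4.3}
$$

*Proof.* We may assume that the chosen vectors are orthonormal, since products with the span of earlier vectors are already known. Let $u$ be the first vector. Put $z=X^Tu$, $a=\|z\|^2$, and $X_\perp=(I-uu^T)X$. Then $X_\perp$ is independent of $z$, and

$$
Wu=au+\sqrt a\,\zeta,\qquad \zeta=\frac{X_\perp z}{\|z\|},
$$

$$
W':=W-\frac{(Wu)(Wu)^T}a=X_\perp\Big(I-\frac{zz^T}a\Big)X_\perp^T .
$$

By rotational invariance, $a$, $\zeta$, and $W'$ are independent. Here $a\sim\chi^2_h$, the vector $\zeta$ is standard normal in $u^\perp$, and $W'$ is a matrix of the same type as $W$ on $u^\perp$ with $h-1$ columns. Given $Wu$, products with $W$ and with $W'$ determine each other.

By induction, the observations can be generated by a rule not depending on $h$, from independent variables $\chi^2_h,\dots,\chi^2_{h-q+1}$ and independent standard normal vectors. It remains to compare the chi-square variables.

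The density ratio of $\chi^2_l$ to $\chi^2_{l-1}$ at $a$ is proportional to $\sqrt a$. The sum of the two Kullback–Leibler divergences between these laws is therefore

$$
\tfrac12\big(\mathbb E\ln\chi^2_l-\mathbb E\ln\chi^2_{l-1}\big)=\tfrac12\,\mathbb E\ln\Big(1+\frac{\chi^2_1}{\chi^2_{l-1}}\Big)\le\frac1{2(l-3)},
$$

where the two variables in the quotient are independent. Sum over $l=m-q+1,\dots,m$ and apply Pinsker's inequality, which bounds total variation by $\sqrt{\mathrm{KL}/2}$. □

**Theorem 4.4.** *Let $L,R>0$, $k\ge1$, $m=80k$, and $n_0\ge16m$. Consider any randomized method that accesses $A\in\mathbb R^{m\times n_0}$ only through at most $k$ queries and then outputs $x$. There are $A$, $b$, and $x^*$ with*

$$
\|A\|\le L,\qquad Ax^*=b,\qquad\|x^*\|\le R,\qquad\|x^*\|_\infty\le2R\sqrt{\frac{\ln n_0}{n_0}},\tag{4.4}
$$

*for which, with probability at least $0.7$,*

$$
\|Ax-b\|_p\ge10^{-3}LR\,(80k)^{-3/2+1/p}\qquad\text{for all }p\in[2,\infty].\tag{4.5}
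$$

*Proof.* By scaling, assume $L=5\sqrt{mn_0}$ and $R=20/\sqrt{n_0}$, so that $LR=100\sqrt m$. Let $Y\in\mathbb R^{m\times h}$ and $Z\in\mathbb R^{n_0\times h}$ be independent standard normal matrices. Put

$$
A=YZ^T,\qquad b=\mathbf e_1,\qquad X=\begin{pmatrix}Y\\Z\end{pmatrix}.
$$

On matrices outside the class (4.4), extend the method arbitrarily, still with at most $k$ queries.

Since $A$ is an off-diagonal block of $W=XX^T$, each query can be answered by two products with $W$. One more product reveals $Ax-b$ at the output. Condition on the random choices of the method and apply Lemma 4.3 with $q=2k+1\le3k$. The laws of $Ax-b$ for $h=m$ and $h=m-1$ then differ by at most $0.1$ in total variation.

For $h=m-1$, the range of $A$ is orthogonal to a uniformly distributed unit vector $\omega\in\mathbb R^m$. Hence $\|Ax-b\|\ge|\omega_1|$ for every $x$. The density of $\omega_1$ is at most $\sqrt{m/(2\pi)}$, so $|\omega_1|\ge0.1/\sqrt m$ with probability at least $0.9$. Consequently, for $h=m$,

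$$
\Pr\big(\|Ax-b\|\ge0.1/\sqrt m\big)\ge0.8 .\tag{4.6}
$$

We next check that for $h=m$ the instance usually satisfies (4.4). Almost surely,

$$
x^*=Z(Z^TZ)^{-1}Y^{-1}\mathbf e_1
$$

is well defined and solves $Ax^*=b$. We use three estimates.

(i) For a standard normal $a\times a'$ matrix with $a\ge a'$, each of the events $\sigma_{\max}>\sqrt a+\sqrt{a'}+t$ and $\sigma_{\min}<\sqrt a-\sqrt{a'}-t$ has probability at most $e^{-t^2/2}$ [20, Theorem II.13]. Take $t=\sqrt m$. Except with probability $3e^{-m/2}$,

$$
\|Y\|\le3\sqrt m,\qquad\tfrac12\sqrt{n_0}\le\sigma_{\min}(Z)\le\|Z\|\le\tfrac32\sqrt{n_0}.
$$

(ii) The number $1/\|Y^{-1}\mathbf e_1\|$ is the distance from the first row of $Y$ to the span of the other rows. It has the law of the absolute value of a standard normal variable. Hence $\|Y^{-1}\mathbf e_1\|\le10$ except with probability $0.08$.

(iii) The direction of $x^*$ is uniform, by rotational invariance of $Z$. A coordinate of a uniform unit vector in $\mathbb R^{n_0}$ exceeds $t$ in absolute value with probability at most $2e^{-n_0t^2/2}$. Thus $\|x^*\|_\infty\le2\|x^*\|\sqrt{\ln n_0/n_0}$ except with probability $2/n_0$.

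The exceptional probabilities total less than $0.1$, and outside these events (4.4) holds. So (4.4) and the event in (4.6) occur together with probability at least $0.7$. By averaging, some fixed instance satisfying (4.4) has $\|Ax-b\|\ge0.1/\sqrt m$ with probability at least $0.7$ over the choices of the method. Finally, $\|v\|_p\ge m^{1/p-1/2}\|v\|$ on $\mathbb R^m$, which gives (4.5). □

For $p=\infty$, Theorem 4.4 shows that $\Omega(\rho^{2/3})$ evaluations are needed for success probability $1/2$. This matches (3.13) up to the factor $\ln^{4/3}\rho$. It also matches (3.14) up to logarithms for every $p\in[2,\infty]$.

The exponent in Corollary 3.7 is optimal as well. On the instances of Theorem 4.4, take $\beta_i=\mu=L$, so that $g=L/2$ and $\chi=4$ are admissible. By (4.1), meeting (1.2) then requires $\Omega((R/\varepsilon)^{2/3})$ queries.

Our last result measures the initial error administrator by administrator.

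**Corollary 4.5.** *Fix $\varepsilon\in(0,1)$. Consider problems (2.1) with $N$ scalar blocks, $m\le N$, a monotone $1$-Lipschitz operator $Q$, and a solution with $\|w^*-w^0\|_\infty\le1$. As $N\to\infty$, the least worst-case number of evaluations of $Q$ that yields $\|e(w)\|_\infty\le\varepsilon$ with probability at least $1/2$ is*

$$
\Omega\big((N/\ln N)^{1/3}\big)\qquad\text{and}\qquad O\big(N^{1/3}\ln^{4/3}N\big).
$$

*Proof.* The sets $\mathcal X_i$ are intervals, so Theorem 3.6 applies with $R=\sqrt{2N}$. For the lower bound, apply Theorem 4.4 with $L=1$, $n_0=N$, $R=\frac12\sqrt{N/\ln N}$, and $k=\lfloor c_0(R/\varepsilon)^{2/3}\rfloor$ for a sufficiently small absolute constant $c_0$. The conditions $k\ge1$ and $n_0\ge1280k$ hold for large $N$. □

## 5. Conclusions

Under Euclidean assumptions, the maximum-norm criterion of AsPDM is polynomially easier to meet than its Euclidean counterpart. Its dimension-free oracle complexity has exponent $2/3$ in $1/\varepsilon$, and randomization cannot lower this exponent. Nonlinear monotone operators cost at most a logarithmic factor more than linear equations. Reaching this exponent requires leaving the span of the observed values, so it cannot be done by tuning step lengths or by adding momentum or anchoring.

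Three questions remain open. We do not know whether the factor $\ln^{4/3}\rho$ can be removed, or whether the same rate is possible with an inexpensive correction step. We also do not know whether it holds for $\|e(w)\|_\infty$ when the sets $\mathcal X_i$ are not boxes.
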